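# Noisy Routes: How Much Random Route Error Draft Selection Can Tolerate in Offloaded MoE Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When a mixture-of-experts (MoE) model keeps its experts in host memory, the cost of verifying a draft tree depends on routes that are unknown until the target runs. SpecFit selects the tree from estimated routes and reports almost no loss when 40% of the routed experts are replaced at random. We determine how far this robustness extends in the worst case over candidate pools.

Consider pools of $n$ nodes, top-$k$ routing over $N\ge 2k$ experts in $L\ge k$ layers, and independent uniform replacements at a known rate of at most 40%. For $n\ge k^2L/(2N)$, the largest error rate at which some selector stays near the exact-route optimum is of order $\min\{1,\,1/n+kL/n^2\}$. A constant factor above this rate, every selector's guarantee is essentially that of ignoring the routes. Scoring the predicted union directly, as SpecFit does, tolerates only order $1/n$, and a debiased union estimate closes the gap. For fixed $k$ and a small enough target loss, we determine the tolerance up to constants for all $n$, $L$ and $N$. Beyond about $nN$ layers, it grows only as the cube of a logarithm.

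## 1 Introduction

Speculative decoding lets a target model check many drafted tokens in a single pass (Leviathan et al., 2023; Chen et al., 2023). For an MoE target with offloaded experts, that pass must fetch every expert that any checked token uses. SpecFit (Cao et al., 2026) therefore picks the draft subtree with the best ratio of expected tokens to a time that grows with the expert union.

This choice needs the routes before the target has computed them. SpecFit's main measurements use routes prepared outside the timer. Its Section 4.6 then simulates a predictor that is wrong about 40% of the experts, and the speedup moves only from $2.27\times$ to $2.26\times$. Cao et al. attribute this to wrong guesses seldom colliding across nodes. Their pools have at most 18 nodes, so the experiment leaves open whether a cheap predictor remains adequate for larger pools, and whether another selector could use it better.

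We answer both questions for worst-case pools, with SpecFit's objective and error model. The *tolerance* is the largest error rate up to which a selector can keep a $1-\varepsilon$ fraction of the exact-route optimum on every pool. Table 1 gives its order.

**Table 1:** Order of the tolerance, capped at a constant, for $N\ge2k$ and $L\ge k$. Constants depend only on $\varepsilon<1/2$, except that the last entry for the best selector requires fixed $k$ and $\varepsilon<1/(2100k)$.

| Pool size | Best selector | SpecFit's plug-in rule |
|---|---|---|
| $n\ge kL$ | $1/n$ | $1/n$ |
| $k^2L/N\le n\le kL$ | $kL/n^2$ | $1/n$ |
| $n\le k^2L/N$ | $\frac{N}{kn}\ln^3\frac{e k^2L}{nN}$ | $1/n$ |

The middle row has a simple source. A subtree's expert demand can double when each node adds only about $kL/n$ new experts. At error rate $\delta$, the number of wrong guesses per node fluctuates by about $\sqrt{\delta kL}$. These two quantities meet at $\delta\approx kL/n^2$.

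Our contributions are as follows:

- We show that the plug-in rule has tolerance $\Theta(1/n)$, and we give a debiased rule that attains the larger rates in Table 1.
- We prove that once the error rate is a large multiple of $1/n+kL/n^2$, no selector guarantees more than $k/N+\varepsilon$ of the optimum, whatever its running time. A selector that never looks at the routes already guarantees $k/N$.
- We prove a second lower bound that is tight for very deep models with fixed $k$. It shows that choosing a subtree is strictly harder than estimating the cost of a given one.

## 2 Background

This section fixes the selection problem, the predictor and the measure of success.

**Subtree selection.** We follow Cao et al. (2026). A pool $V$ is a tree of at most $n$ draft nodes below a root $s$. Each node has a path probability $p_v$. The probabilities of a node's children sum to at most its own, and $p_s=1$. The legal family $\mathcal A_K$ consists of the ancestor-closed sets $S\subseteq V$ with $|S|\le K$. In layer $\ell$, token $v$ has a route $E_{\ell,v}$, which is a set of $k$ of the $N$ experts. Given intercepts $b_j\ge0$ and a coefficient $\beta>0$, put

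$$
R(S)=1+\sum_{v\in S}p_v,\qquad
D(S)=\sum_{\ell=1}^L\Bigl|\bigcup_{v\in S\cup\{s\}}E_{\ell,v}\Bigr|,\qquad
T(S)=b_{|S|}+\beta D(S).
$$

The objective is $\rho(S)=R(S)/T(S)$, and $\rho^*$ is its maximum over $\mathcal A_K$. Throughout, $N\ge2k$ and $L\ge k$. We write

$$
M=kL,\qquad Q=M/n,\qquad \sigma=N/k,\qquad B=N-k .
$$

Every subtree satisfies $M\le D(S)\le\sigma M$.

**Predicted routes.** The predictor drops each routed expert independently with probability $\delta\in(0,2/5]$. It replaces the dropped experts by a uniformly random set of equally many unrouted experts, independently for all tokens and layers. This is SpecFit's simulated predictor, with replacements taken to be distinct. We call its output the *report*.

A routed expert is reported with probability $a=1-\delta$, and an unrouted one with probability $\varphi=\delta k/B$. Note that $a-\varphi\ge1/5$ and $\varphi\le2\delta/\sigma$.

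**Efficiency and tolerance.** A selector sees $\delta$, the report, and all of the instance except the true routes. It returns some $S\in\mathcal A_K$, possibly at random. Its *efficiency* is the infimum over instances of $\mathbb E[\rho(S)]/\rho^*$. Let $\Gamma(\delta)$ be the supremum of the efficiency over selectors. The tolerance is

$$
\delta^*_\varepsilon=\sup\{\delta_0\le2/5:\ \Gamma(\delta)\ge1-\varepsilon\text{ for all }0<\delta\le\delta_0\}.
$$

Maximizing $R(S)/(b_{|S|}+\beta M)$ uses no routes and has efficiency at least $k/N$. A predictor is useful to the extent that it beats this floor.

## 3 Method

Section 3.1 analyzes the existing rule. Section 3.2 builds a better estimate of the union, and Section 3.3 states its guarantee. All proofs are in Appendix A.

### 3.1 Selecting with the Reported Union

Let $F(S)$ be $D(S)$ computed from the report. The *plug-in rule* maximizes $R(S)/(b_{|S|}+\beta F(S))$, which is SpecFit's objective with the true cost coefficients.

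**Proposition 1.** *The plug-in rule has efficiency at least $1-2(n+1)\delta$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that its efficiency is at most $k/N+\varepsilon$ whenever $\delta\ge C_\varepsilon/n$.*

The failure comes from bias, so additional layers do not remove it. For an illustration, take SpecFit's parameters $L=48$, $N=128$, $k=8$ and $\delta=0.4$, with its A100 coefficients without the cache. Let the pool be a chain of five nodes with $p_v=0.2$, all routed like the root. The true union is 384, but the mean reported union of the full chain is about 1245. With $F$ replaced by its mean, the root-only choice wins and achieves less than half of $\rho^*$.

### 3.2 Estimating the Expert Union

Fix a layer, an expert and a set of $m$ tokens. Let $y_v\in\{0,1\}$ record whether the expert is reported for token $v$, and suppose that exactly $w$ of the tokens truly use it. Independence across tokens gives

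$$
\mathbb E\prod_{v}\Bigl(1-t\,\frac{y_v-\varphi}{a-\varphi}\Bigr)=(1-t)^w. \tag{1}
$$

At $t=1$, the product is an unbiased estimate of the indicator that the expert is not needed, but its variance can be exponential in $m$. We instead use several small values of $t$ and extrapolate with a Chebyshev polynomial.

Lemma 2 turns this into a bounded function $h_m(y)$. Its mean is exactly zero when $w=0$ and close to one for every $w\ge1$. The exact zero prevents bias from accumulating over the many unused experts. The *debiased union* is

$$
\widetilde D(S)=\sum_{\ell=1}^L\sum_{x=1}^N h_{|S|+1}\bigl(y^{\ell,x}\bigr), \tag{2}
$$

where $y^{\ell,x}$ lists the reports of expert $x$ in layer $\ell$ over $S\cup\{s\}$.

### 3.3 Selection and Its Guarantee

The *debiased rule* maximizes $R(S)/\bigl(b_{|S|}+\beta\max\{M,\widetilde D(S)\}\bigr)$ over $\mathcal A_K$. The function $h_m$ depends only on $\sum_v y_v$, so SpecFit's enumeration applies with counters in place of bitmaps. Define

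$$
\Phi=\begin{cases}1,&Q\le1,\\ Q,&1\le Q\le\sigma,\\ \sigma\ln^3(eQ/\sigma),&Q\ge\sigma.\end{cases}
$$

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that $\Gamma(\delta)\ge1-\varepsilon$ whenever $\delta\le\min\{2/5,\ c_\varepsilon\Phi/n\}$. The plug-in rule achieves this when $Q$ is below a constant depending on $\varepsilon$, and the debiased rule achieves it otherwise.*

## 4 Lower Bounds

We give two families of hard pools and then combine them with Theorem 1.

### 4.1 Setup

In both families, the root has the base route $E_0=\{1,\dots,k\}$ in every layer. We call the other $B$ experts *rare*. A node *uses* the rare expert $x$ in a layer if its route is $E_0$ with a uniformly random member replaced by $x$. A node that uses no rare expert has route $E_0$. The routes are drawn at random, and a bound on the average performance of a selector bounds its worst case.

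### 4.2 Wrong Guesses Hide Costly Branches

The first pool consists of pairs of chains. One chain in each pair is free. The first few nodes of the other occasionally use a rare expert. These uses are too infrequent to stand out from the predictor's errors, yet a small fraction of the costly chains already has a large union.

**Theorem 2.** *For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that*

$$
C_\varepsilon\Bigl(\frac1n+\frac{kL}{n^2}\Bigr)\le\delta\le\frac25
\quad\Longrightarrow\quad
\Gamma(\delta)\le\frac kN+\varepsilon .
$$

*If $n\le kL$, pools of depth $O(1+1/\varepsilon)$ suffice.*

### 4.3 Wrong Guesses Hide Which Experts Are Shared

With many layers, a selector can estimate how often each node uses rare experts, and the first pool becomes easy. The second pool hides how these experts are shared. Each node owns about the same number of rare experts. For half of the nodes, most of these are private. For the other half, they are popular, so a large subtree would load them anyway. Matching the moments of the two popularity distributions makes the two kinds of node indistinguishable.

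**Theorem 3.** *There is an absolute constant $C$ such that, if $L\ge Cn$, then*

$$
\frac{CN}{n}\ln^3\Bigl(e+\frac{L}{nN}\Bigr)\le\delta\le\frac25
\quad\Longrightarrow\quad
\Gamma(\delta)\le1-\frac1{2100k}.
$$

*This holds even for pools of depth one with equal probabilities and equal intercepts.*

### 4.4 The Tolerable Error Rate

**Corollary 1.** *(a) If $n\ge k^2L/(2N)$ and $0<\varepsilon<1/2$, then*

$$
\delta^*_\varepsilon=\Theta_\varepsilon\Bigl(\min\Bigl\{1,\ \frac1n+\frac{kL}{n^2}\Bigr\}\Bigr).
$$

*(b) For every $n$ and $0<\varepsilon<1/(2100k)$,*

$$
\min\{2/5,\ c_\varepsilon\Phi/n\}\ \le\ \delta^*_\varepsilon\ \le\ \min\{2/5,\ O(k\Phi/n)\}.
$$

For Qwen3-30B-A3B, part (a) covers every $n\ge12$. The scale $1/n+384/n^2$ is about $1.2$ at SpecFit's $n=18$, $0.12$ at $n=60$, and $0.01$ at $n=256$. SpecFit's pool size is thus close to $\sqrt{kL}\approx20$, the largest order at which a constant error rate can be tolerated.

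These figures show the scaling only. Our constants are large and our pools are adversarial, so the theorems do not contradict SpecFit's measurements.

## 5 Related Work

**Speculative decoding for MoE models.** The closest work is SpecFit (Cao et al., 2026), from which we take the objective and the error model. Its theory treats the estimated routes as given, and its evidence on route errors is a simulation at one accuracy. Pan et al. (2026) choose a verification prefix by benefit and cost. EcoSpec, as described in arXiv:2612.32635, scores tokens against the new experts they add. Amankulov and Mamatin (2026) and Li et al. (2027) study how much speedup speculation can deliver on MoE targets. We know of no earlier bound on the route accuracy that selection requires.

**Population recovery.** For $k=1$ and $N=2$, estimating the union of one fixed subtree is closely related to noisy population recovery, with layers as samples. Polyanskiy, Suresh and Wu (2017) and De, O'Donnell and Servedio (2017) showed that a small constant error in that problem requires $\exp(\Theta((n\delta)^{1/3}))$ samples. The exponent 3 in $\Phi$ is this known phenomenon.

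Their rate corresponds to a tolerance of $\ln^3(L)/n$. For selection, Corollary 1(b) gives $\ln^3(e+L/n)/n$, which is smaller by a factor of order $\ln^3n$ at $L=n$. Those papers also do not treat routes of fixed size $k$, the dependence on $N/k$, or the regime $kL/n^2$.

**Techniques.** The factors in Equation 1 use the standard correction for randomized response (Warner, 1965). Hehir, Ting and Cormode (2023) estimate unions under such noise for private sketches. Chebyshev estimators and moment-matched priors follow work on support estimation (Wu and Yang, 2019). The use of many independent hidden bits is the method of Assouad (1983).

## 6 Conclusion

Under independent uniform route errors, the accuracy needed for near-optimal selection on every pool rises with the pool size. For $n\ge k^2L/(2N)$, the tolerance is of order $\min\{1,\,1/n+kL/n^2\}$. Debiasing improves on SpecFit's rule by a factor of order $kL/n$ in the part of this range with $\sqrt{kL}\le n\le kL$. For $n\ge kL$, no selector improves on its tolerance by more than a constant factor.

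For very deep models, our bounds differ by a factor of order $k$, and Theorem 3 shows only a loss of order $1/k$. We do not know whether efficiency falls to $k/N$ at the same rate there. We also leave open structured predictor errors, pools of bounded branching, and effects that span several cycles.

## Reproducibility statement

The paper reports no experiments. Section 2 states the assumptions, and Appendix A proves every formal statement. The numbers in Sections 3.1 and 4.4 are computed from the parameters published by Cao et al. (2026).

## A Tolerance Theory and Proofs

We write $\mathsf T_r$ for the Chebyshev polynomial of degree $r$. A *column* is a pair consisting of a layer and an expert. We use $\mathrm{KL}\le\chi^2$ and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### A.1 The Plug-in Rule

**Lemma 1.** *Let $D'>0$ satisfy $|D'(S)-D(S)|\le\eta D(S)$ on $\mathcal A_K$. Then every maximizer of $R(S)/(b_{|S|}+\beta D'(S))$ has $\rho\ge(1-2\eta)\rho^*$.*

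*Proof.* We may assume $\eta<1/2$. Since $b_j\ge0$, each estimated time lies between $(1-\eta)T(S)$ and $(1+\eta)T(S)$. The maximizer therefore has $\rho\ge\rho^*(1-\eta)/(1+\eta)\ge(1-2\eta)\rho^*$. ∎

*Proof of Proposition 1.* Let $J$ be the total number of replacements. Then $|F(S)-D(S)|\le J\le(J/M)D(S)$ for all $S$, and $\mathbb EJ\le(n+1)M\delta$. Lemma 1 gives the first claim.

For the second claim, fix $\eta\le1/8$ and let $n\delta$ be large in terms of $\eta$. Take a chain of $n$ nodes with all routes equal to $E_0$, and set $K=n$, $b_j=0$ and $\beta=1$. All nodes have the same path probability $p$, chosen below. Put $m=\lceil\eta n\rceil$ and $\psi=(1-\varphi)^m$, so that $(1-\psi)/\psi\ge m\varphi$.

Let $Y$ count the rare columns reported for at least one of the first $m$ nodes. Its mean is $\bar Y=BL(1-\psi)$. Two distinct rare experts both appear in a given reported route with probability $\delta^2k(k-1)/(B(B-1))\le\varphi^2$. Both are therefore absent from all $m$ routes of a layer with probability at most $\psi^2$. The column indicators thus have nonpositive covariances, and

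$$
\frac{\operatorname{Var}Y}{\bar Y^2}\le\frac{\psi}{BL(1-\psi)}\le\frac1{Mm\delta},
\qquad
\frac M{\bar Y}=\frac kB\Bigl(1+\frac\psi{1-\psi}\Bigr)\le\frac kB+\frac1{m\delta}.
$$

The number of base columns missed by all $m$ nodes has mean $M\delta^m$. By the inequalities of Chebyshev and Markov, with probability at least $1-\eta$ every prefix $S$ of length at least $m$ has $F(S)\ge(1-\eta)(M+\bar Y)$.

Choose $p$ so that $1+pn=(1-2\eta)(1+\bar Y/M)$. Since $1/2\le\bar Y/M\le m\delta\le n$, we have $0<p\le1$. On the event above, every prefix of length at least $m$ scores less than $1/M$, which is the score of the empty set. The rule then selects at most $\eta n$ nodes. All true times equal $M$, so its efficiency is at most

$$
\eta+\frac{1+\eta pn}{1+pn}\le2\eta+\frac1{1+pn}\le2\eta+\frac{k/N+1/(m\delta)}{1-2\eta}.
$$

This is at most $k/N+\varepsilon$ for small $\eta$ and large $n\delta$. ∎

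### A.2 The Debiased Rule

Write $\mathbb E_w$ for the expectation over one column's reports when $w$ of the $m$ tokens use its expert.

**Lemma 2.** *For every $\eta\in(0,1)$ there is $A=A(\eta)$ with the following property. For each $m\le n+1$ there is a symmetric function $h_m:\{0,1\}^m\to\mathbb R$ such that $\mathbb E_0h_m=0$ and $|\mathbb E_wh_m-1|\le3\eta$ for $1\le w\le m$. Its values lie in an interval of length $H=\exp\bigl(A(1+n\varphi)^{1/3}\bigr)$.*

*Proof.* Put $\theta=\frac14(1+n\varphi)^{-1/3}$, $r=\lceil\ln^2(2/\eta)/\theta\rceil$ and $\tau=\theta/r\le1/4$. Let

$$
P(z)=\frac{\mathsf T_r(z/(1-\tau))}{\mathsf T_r(1/(1-\tau))}=\sum_{j=0}^rc_jz^j .
$$

The denominator is at least $\mathsf T_r(1+\tau)\ge\frac12(1+\sqrt{2\tau})^r\ge\frac12e^{r\sqrt\tau}\ge1/\eta$. Hence $P(1)=1$, and $|P|\le\eta$ on $[0,1-\tau]$. By the Chebyshev recurrence, the absolute values of the coefficients of $\mathsf T_r$ sum to at most $3^r$. Thus $\sum_j|c_j|\le4^r$.

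Let $t_j=1-(1-\tau)^j\in[0,\theta]$ and

$$
g(y)=\sum_{j=0}^rc_j\prod_{v}\Bigl(1-t_j\frac{y_v-\varphi}{a-\varphi}\Bigr).
$$

Equation 1 gives $\mathbb E_wg=P((1-\tau)^w)$. This equals one for $w=0$, and its absolute value is at most $\eta$ for $w\ge1$.

The factor of a token that does not use the expert has second moment at most $1+25\varphi\theta^2$. The factor of a token that does has second moment

$$
(1-t_j)^2+\frac{t_j^2a\delta}{(a-\varphi)^2}\le(1-t_j)^2+6t_j^2\le1 .
$$

By Minkowski's inequality and $m\le2n$, we get $\mathbb E_wg^2\le W:=16^r\exp(50n\varphi\theta^2)$ for all $w$.

Let $\bar g$ be $g$ clipped to $[-W/\eta,W/\eta]$. Then $\mathbb E_w|g-\bar g|\le\eta\,\mathbb E_wg^2/W\le\eta$, so $h_m=\mathbb E_0\bar g-\bar g$ has the stated means. Finally, $r$ and $n\varphi\theta^2$ are both $O_\eta((1+n\varphi)^{1/3})$. Hence $2W/\eta\le H$ for a suitable $A$. ∎

Different columns of one layer are dependent, because each reported route has exactly $k$ experts. The next lemma handles this by a coupling.

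**Lemma 3.** *For every fixed $S$,*

$$
\Pr\bigl(|\widetilde D(S)-\mathbb E\widetilde D(S)|\ge\eta M\bigr)\le2\exp\Bigl(-\frac{\eta^2M}{16(1+n\delta)H^2}\Bigr).
$$

*Proof.* Generate the report one routed expert at a time, in at most $2nM$ steps. Each step keeps the expert with probability $1-\delta$. Otherwise it replaces the expert by a uniform member of $\mathcal U$, the set of unrouted experts not yet reported for that token and layer.

Fix the past, and compare the outcome "keep" with the outcome "replace by $x$". Use the same later drop decisions in both cases, and the same randomness for all other routes. After "keep", the later replacements in this route form a uniform subset $I\subseteq\mathcal U$ of a given size. This size is less than $|\mathcal U|$ because $B\ge k$.

After "replace by $x$", use $I$ itself if $x\notin I$. If $x\in I$, exchange $x$ for a uniform member of $\mathcal U\setminus I$. By symmetry, the result is a uniform subset of $\mathcal U\setminus\{x\}$, as required. The two final reports differ by one exchange of experts in one route. This affects two columns, so it changes $\widetilde D(S)$ by at most $2H$.

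The conditional mean of $\widetilde D(S)$ after any outcome is therefore within $2H$ of its value after "keep". The Doob martingale has increments of absolute value at most $c=4H$. Each step has conditional variance at most $4\delta H^2$, for a total of at most $\nu=8nM\delta H^2$. Freedman's (1975) inequality bounds the probability of a deviation $z$ by $2\exp(-z^2/(2\nu+2cz/3))$. Take $z=\eta M$. ∎

*Proof of Theorem 1.* Let $\eta=\varepsilon/9$ and $A'=16\eta^{-2}\ln(4/\eta)$. Suppose first that

$$
(1+n\delta)H^2\le Q/A'. \tag{3}
$$

The bound of Lemma 3 is then at most $2(\eta/4)^n$. There are at most $2^n$ subtrees, so with probability at least $1-\eta$ none deviates by $\eta M$. Lemma 2 gives $|\mathbb E\widetilde D(S)-D(S)|\le3\eta D(S)$. On this event every relative error is at most $4\eta$, and taking the maximum with $M$ does not increase it. By Lemma 1, the debiased rule has efficiency at least $(1-\eta)(1-8\eta)\ge1-\varepsilon$.

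Now assume $n\delta\le c\Phi$ and $Q\ge1$. With $\gamma=\max\{1,Q/\sigma\}$, we have $\Phi=(Q/\gamma)\ln^3(e\gamma)$ and $n\varphi\le2c\ln^3(e\gamma)$. If $2A(2c)^{1/3}\le1/2$, then $H^2\le e^{2A+1}\sqrt\gamma$. Using $\gamma\le Q$ and $\ln^3(e\gamma)\le18\sqrt\gamma$, we obtain

$$
(1+n\delta)H^2\le e^{2A+1}\bigl(\sqrt Q+18cQ\bigr).
$$

Thus Equation 3 holds when $c$ is small and $Q\ge Q_0$, where both thresholds depend only on $\varepsilon$.

If $Q<Q_0$, then $\Phi\le1+4Q_0$, because $\ln^3(e\gamma)\le4\gamma$. Decreasing $c$ gives $n\delta\le\varepsilon/4$, and Proposition 1 applies. ∎

### A.3 Information in One Reported Route

Let $\mu$ be the law of a reported route when the true route is $E_0$. It is positive on all $k$-sets. Let $f_x$ be the density with respect to $\mu$ of the reported route when the node uses the rare expert $x$. Put $f=\frac1B\sum_xf_x$. Norms and inner products are taken in $L^2$ of $\mu$ or of its products.

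**Lemma 4.** *We have $\|f-1\|^2\le9/(k\delta)$, $\|f\|^2\le10/\delta$, and $\|f_x-1\|^2\le10B/\delta$.*

*Proof.* A given set $Z$ with $j$ experts outside the true route is reported with probability $\omega_j=a^{k-j}\delta^j/\binom Bj$. Let $j=|Z\setminus E_0|$, which has law $\mathrm{Bin}(k,\delta)$ under $\mu$.

There are $kB$ ways to exchange one member of $E_0$ for a rare expert. Of these, $j^2$ lower the number of wrong experts in $Z$ to $j-1$, and $(k-j)(B-j)$ raise it to $j+1$. The rest leave it unchanged. Substituting the ratios $\omega_{j\pm1}/\omega_j$ gives

$$
\begin{aligned}
kB\,(f(Z)-1)&=\frac a\delta\,j(B-j+1)-j^2+\frac\delta a(k-j)(j+1)-(k-j)(B-j)\\
&=(j-k\delta)\Bigl(\frac{B-j+1}\delta-\frac{j+1}a\Bigr)+k .
\end{aligned}
$$

Both fractions in the last bracket lie in $[0,2B/\delta]$. Hence $|f-1|\le2|j-k\delta|/(k\delta)+1/B$, and

$$
\|f-1\|\le\frac2{\sqrt{k\delta}}+\frac1k\le\frac3{\sqrt{k\delta}}.
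$$

The second bound follows from $\|f\|^2=1+\|f-1\|^2$. The $f_x$ are nonnegative and have equal norms, so $\|f\|^2\ge\|f_x\|^2/B$. Since $\|f_x-1\|\le\|f_x\|$, the third bound follows. ∎

### A.4 Costly Branches

*Proof of Theorem 2.* Choose $\eta\le\min\{1/2,\varepsilon/11\}$ as large as possible with $1/\eta$ an integer, and let $\kappa=6\eta^{-4}$. The hypothesis reads $n\delta\ge C(1+Q)$, where we may take $C$ large in terms of $\eta$. It implies $n\ge C$ and $n^2\ge CkL\ge Ck^2$.

**The pool.** Put

$$
n_0=\lfloor\eta n/2\rfloor,\qquad G=\min\{M/\eta^2,\ n_0\},\qquad t=\lfloor n_0/G\rfloor,\qquad m=t/\eta .
$$

For large $C$, these satisfy

$$
G\ge\eta^{-2},\qquad Gt\ge\frac{\eta n}8,\qquad \frac MG\le\frac{4(1+Q)}\eta,\qquad q:=\frac{\kappa k}{Gt}\le1 .
$$

Attach $G$ pairs of chains to the root, each chain of length $m$. This takes $2Gm\le n$ nodes. If $n\le M$, then $t=1$ and the depth is $1/\eta$. Give every node the path probability $1/(2G)$, and set $K=Gm$, $b_j=0$ and $\beta=1$.

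The *head* of a chain consists of its first $t$ nodes. Independent uniform signs $\xi_1,\dots,\xi_G$ mark one chain in each pair as costly and the other as free, with $\xi_i=1$ when the first chain is free. In each layer, each node of a costly head independently uses a uniform rare expert with probability $q$. All other routes are $E_0$. The free chains together have the largest possible reward and the smallest possible time, so $\rho^*=(1+m/2)/M$.

**A few costly heads have a large union.** Let $u=\min\{(1-\eta)BL,\ M/\eta\}$. Fix the signs and a set of at least $\eta G$ costly heads, and reveal the routes of their nodes one node at a time.

While fewer than $u$ rare columns are covered, at least $\eta BL$ are uncovered. The number $Y$ of columns that the next node adds is then a sum of independent indicators, one per layer, with mean at least $\eta qL$. Hence its conditional expectation satisfies $\mathbb Ee^{-Y}\le e^{-\eta qL/2}$.

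Let $Y_{\rm tot}$ be the final number of covered rare columns. Iterating over at least $\eta Gt$ nodes gives

$$
\Pr(Y_{\rm tot}<u)\le e^u\,\mathbb E\bigl[e^{-Y_{\rm tot}}\mathbf 1\{Y_{\rm tot}<u\}\bigr]\le\exp\bigl(M/\eta-\eta^2\kappa M/2\bigr).
$$

There are at most $2^G\le e^{M/\eta^2}$ sets of costly heads. So, except with probability $e^{-M/\eta^2}\le\eta$, every subtree $S$ that contains at least $\eta G$ costly heads satisfies

$$
\frac{\rho(S)}{\rho^*}\le\frac M{M+u}\le\max\Bigl\{\frac{k}{(1-\eta)N},\ \eta\Bigr\}\le\frac kN+\eta. \tag{4}
$$

**The report hides the signs.** Each reported route in a costly head has density $1+q(f-1)$. By Lemma 4, the KL divergence of the report of a costly chain from that of a free chain is at most

$$
tL\,\frac{9q^2}{k\delta}=\frac{9\kappa^2M}{G\cdot Gt\cdot\delta}\le\frac{288\kappa^2(1+Q)}{\eta^2n\delta}.
$$

For large $C$, the total variation distance is at most $\eta$. The laws of the report of pair $i$ under the two signs are then within distance $2\eta$. Equivalently, $\mathbb E\,\bigl|\mathbb E[\xi_i\mid\text{report}]\bigr|\le2\eta$.

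Let $X_c$ and $X_f$ count the costly and free heads wholly contained in the selected set $S$. Then $X_f-X_c=\sum_iz_i\xi_i$, where each $z_i\in\{-1,0,1\}$ is determined by $S$. The pairs are independent, so the signs remain independent given the report and the selector's coins. Bounding the conditional mean and variance gives

$$
\mathbb E|X_f-X_c|\le2\eta G+\sqrt G\le3\eta G .
$$

**Conclusion.** A chain whose head is not contained in $S$ contributes fewer than $t$ nodes. Hence $R(S)\le1+t+m(X_c+X_f)/(2G)$. If $X_c<\eta G$, then $D(S)\ge M$ gives

$$
\frac{\rho(S)}{\rho^*}\le4\eta+\frac{X_c+X_f}G\le6\eta+\frac{|X_f-X_c|}G .
$$

This case contributes at most $9\eta$ to the expectation. By Equation 4 and its failure probability, the case $X_c\ge\eta G$ contributes at most $k/N+2\eta$. The total is at most $k/N+11\eta$. ∎

### A.5 Shared Experts

**Lemma 5.** *For every integer $r\ge1$ there are probability measures $\pi_+$ and $\pi_-$ on $[0,80r^2]$ whose first $r$ moments agree, such that $\pi_+(\{0\})\ge3/4$ and $\pi_-$ is supported on $[16,80r^2]$.*

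*Proof.* Map the $r+1$ extremal points of $\mathsf T_r$ affinely from $[-1,1]$ onto $[16,16(4r^2+1)]$, and call their images $\lambda_0<\dots<\lambda_r$. Lagrange interpolation gives weights $w_i$ with $P(0)=\sum_iw_iP(\lambda_i)$ for every polynomial $P$ of degree at most $r$.

The weights alternate in sign, because $0$ lies outside the interval. Taking $P$ to be the transported Chebyshev polynomial therefore gives

$$
\sum_i|w_i|=\mathsf T_r\Bigl(1+\frac1{2r^2}\Bigr)\le\mathsf T_r\Bigl(\cosh\frac1r\Bigr)=\cosh1\le\frac53 .
$$

Consider the signed measure with mass $1$ at $0$ and mass $-w_i$ at $\lambda_i$. It annihilates all polynomials of degree at most $r$. Its positive and negative parts have the same mass, which is at most $4/3$. Normalize them to obtain $\pi_+$ and $\pi_-$. ∎

*Proof of Theorem 3.* After discarding at most seven nodes and enlarging $C$, we may assume that $8$ divides $n$. Let $r=\lceil\ln(e+L/(nN))\rceil$ and $\Lambda=80r^2$. For large $C$ we have $n\delta\ge10^6Nr^3$, and in particular $\Lambda\le n$.

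**The pool.** All $n$ nodes are children of the root, with $p_v=1/n$. Set $K=n/4$, $b_j=19M$ and $\beta=1$. Each node receives an independent uniform sign $\xi_v$. Given the signs, the layers are independent and are drawn as follows:

- With probability $1/2$, every route is $E_0$.
- Otherwise, draw a uniform rare expert $x$, a uniform owner $v$, and $\lambda\sim\pi_{\xi_v}$. The owner uses $x$, and each other node uses $x$ independently with probability $\lambda/n$.

Thus $T(S)=20M+U(S)$, where $U(S)\le L$ counts the layers in which $S$ uses a rare expert.

**The report hides the signs.** The root's report does not depend on the signs. For the draft nodes, one layer's report $(Z_v)_{v\in V}$ has the following density with respect to $\mu^{\otimes n}$:

$$
P_\xi=\frac12+\frac1{2nB}\sum_{v,x}f_x(Z_v)\int\prod_{v'\ne v}\Bigl(1+\frac\lambda n\bigl(f_x(Z_{v'})-1\bigr)\Bigr)\,d\pi_{\xi_v}(\lambda)\ \ge\ \frac12 .
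$$

Let $\xi'$ differ from $\xi$ only at $v$. Then $P_\xi-P_{\xi'}=\pm\frac1{2nB}\sum_xf_x(Z_v)\,g_x$, where $g_x$ is the integral of the product against $\pi_+-\pi_-$. The function $g_x$ does not depend on $Z_v$.

Expand the product over subsets of $V\setminus\{v\}$. Different subsets give orthogonal terms, since $f_x-1$ has mean zero. Subsets of size at most $r$ contribute nothing, by Lemma 5. The $j$th moments of the two measures differ by at most $\Lambda^j$. With Lemma 4 and $\binom nj\le(en/j)^j$, we get

$$
\|g_x\|^2\le\sum_{j>r}\binom nj\Bigl(\frac{\Lambda^2}{n^2}\cdot\frac{10B}\delta\Bigr)^j
\le\sum_{j>r}\Bigl(\frac{64000\,e\,Nr^3}{n\delta}\Bigr)^j\le\sum_{j>r}4^{-j}\le e^{-r}.
$$

The inner products $\langle f_x,f_{x'}\rangle$ are nonnegative, so

$$
\|P_\xi-P_{\xi'}\|^2=\frac1{4n^2B^2}\sum_{x,x'}\langle f_x,f_{x'}\rangle\langle g_x,g_{x'}\rangle\le\frac{e^{-r}\|f\|^2}{4n^2}.
$$

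Since $P_{\xi'}\ge1/2$ and $\|f\|^2\le10/\delta$, one layer has $\chi^2$ divergence at most $5e^{-r}/(n^2\delta)$. We also have $Le^{-r}\le nN$. The KL divergence over all layers is therefore at most $5N/(n\delta)\le5\cdot10^{-6}$, and the total variation distance is at most $1/500$. Averaging over the other signs shows that the selected set $S$ satisfies

$$
\mathbb E\bigl[\xi_v\mathbf 1\{v\in S\}\bigr]\ge-1/1000\qquad\text{for every }v. \tag{5}
$$

**The signs determine the cost.** Put $\alpha_\pm(j)=\int(1-\lambda/n)^j\,d\pi_\pm(\lambda)$. For $j\ge n/8$, Lemma 5 gives $\alpha_+(j)-\alpha_-(j)\ge3/4-e^{-2}\ge1/2$.

Given the signs and a fixed set $S$, the count $U(S)$ is a sum of $L$ independent indicators, and its mean is

$$
\bar U(S)=\frac L2\Bigl(1-\frac1n\sum_{v\notin S}\alpha_{\xi_v}(|S|)\Bigr).
$$

Let $\Delta=\max_S|U(S)-\bar U(S)|$. Hoeffding's lemma and the standard bound on the maximum of sub-Gaussian variables give $\mathbb E\Delta\le\sqrt{(L/2)\ln2^{n+1}}\le\sqrt{nL}$.

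Let $\mathcal E$ be the event that at least $K$ signs are negative. It fails with probability at most $e^{-n/8}$. Suppose that $\mathcal E$ holds and $n/8\le|S|\le K$. Let $n_+$ be the number of positive signs in $S$, and let $S'$ be a set of the same size with only negative signs. Then $\bar U(S)-\bar U(S')\ge Ln_+/(4n)$. Since $R(S)=R(S')$ and $T(S)\le21M$,

$$
21k\Bigl(1-\frac{\rho(S)}{\rho^*}\Bigr)\ge\frac{n_+}{4n}-\frac{2\Delta}L .
$$

If instead $|S|<n/8$, comparison with any set of $K$ nodes gives $\rho(S)/\rho^*\le\frac9{10}\cdot\frac{21}{20}$. The left side then exceeds one.

Now $n_+=\frac12\bigl(|S|+\sum_{v\in S}\xi_v\bigr)$, and the left side is always nonnegative. So in every case

$$
21k\Bigl(1-\frac{\rho(S)}{\rho^*}\Bigr)\ge\frac1{64}+\frac1{8n}\sum_{v\in S}\xi_v-\frac{2\Delta}L-\mathbf 1\{\mathcal E\text{ fails}\}.
$$

By Equation 5, the expectation of the right side is at least $\frac1{64}-\frac1{8000}-2\sqrt{n/L}-e^{-n/8}$. This exceeds $1/100$ for large $C$, because $L\ge Cn$ and $n$ is large. ∎

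### A.6 Combining the Bounds

*Proof of Corollary 1.* Theorem 1 gives $\delta^*_\varepsilon\ge\min\{2/5,\ c_\varepsilon\Phi/n\}$. Note also that $\Phi\ge\max\{1,\min\{Q,\sigma\}\}$.

In part (a) we have $Q\le2\sigma$, so $\Phi\ge(1+Q)/3$, which gives the lower bound. For the upper bound, apply Theorem 2 with any $\varepsilon'<1/2-\varepsilon$. Since $k/N\le1/2$, it gives $\Gamma(\delta)<1-\varepsilon$ at $\delta=C_{\varepsilon'}(1+Q)/n$, provided this rate is at most $2/5$. If the rate is larger, the upper bound follows from $\delta^*_\varepsilon\le2/5$.

For part (b), let $C\ge2$ be the constant of Theorem 3. If $Q\le Ck\sigma$, then $1+Q\le(1+Ck)\Phi$, and Theorem 2 with $\varepsilon'=1/4$ gives the upper bound. If $Q>Ck\sigma$, then $L=nQ/k\ge Cn$ and

$$
N\ln^3\Bigl(e+\frac L{nN}\Bigr)\le k\sigma\ln^3\Bigl(e+\frac Q\sigma\Bigr)\le k\Phi .
$$

Theorem 3 then gives $\delta^*_\varepsilon\le Ck\Phi/n$. ∎
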